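# Stragglers in decentralized training: does the distant topology matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous decentralized training, a worker starts an iteration once its neighbors have finished the previous one. Sparse topologies resist stragglers, and the usual explanation is that a slow worker delays only those around it. But delays are passed on, and on an expander they can reach everyone in logarithmically many iterations. This paper shows that long-run throughput is nevertheless a local property of symmetric topologies. The result covers a class of computation times that includes bounded and exponential ones. Uniformly over finite vertex-transitive graphs and Cayley graphs of a given degree, the mean duration of the first $k$ iterations is within $\tilde O(k^{-1/8})$ of the long-run time per iteration. Topologies that agree up to distance $k$ thus have nearly the same throughput, whatever their sizes and spectral gaps. This is a locality theorem for the time constant of directed last passage percolation, with no assumption on volume growth.

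## 1 INTRODUCTION

The straggler experiment in the main text of Neglia et al. (2020) has sixteen workers, while the systems that motivate it have thousands. In that experiment, sparse topologies complete more iterations per second than dense ones even though communication is free. The number of iterations needed changes little, so the sparse topologies finish first.

The dependence of the number of iterations on the topology is still being refined (Takezawa et al., 2026). We look at the duration of an iteration. Neglia et al. explain their observation locally: a temporary straggler holds up only its out-neighbors. Two facts put this explanation in doubt for large systems.

1. Those neighbors then hold up their own neighbors, so each worker eventually depends on the whole network.
2. On the expanders that favor consensus, a worker depends on exponentially many others after $k$ iterations. Some of them will have had exponentially unlikely runs of bad luck.

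Is long-run throughput determined by the topology near a worker? Equivalently for practice, can a trial run of fixed length predict it, however large the cluster? Our answers are the following.

1. For symmetric topologies and light-tailed times, yes. The error is polynomially small in the length of the run, uniformly in the graph. The proof also gives an exact variational formula for the throughput.
2. Without symmetry, no. Every worker can run ahead of the long-run pace for an arbitrarily long time.
3. The random regular graphs of Neglia et al. also have a locally determined throughput. It is asymptotically the lowest among undirected regular graphs of the same degree.

Section 2 describes the model and earlier work. Section 3 states the main result, and Section 4 examines particular topologies. Proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

Workers are the nodes of a directed dataflow graph $\mathcal G$, which may be infinite. Let $N_j$ be the set of in-neighbors of $j$. The computation times $X_j(k)$ are independent copies of a random variable $X\ge0$, and communication is instantaneous. Worker $j$ completes iteration $k$ at time

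$$t_j(k)=X_j(k)+\max_{i\in N_j\cup\{j\}}t_i(k-1),\qquad t_j(0)=0. \tag{1}$$

The *iteration time* is $\theta(\mathcal G)=\lim_k\mathbb E[t_j(k)]/k$, and the throughput is $1/\theta$. The limit exists and is independent of $j$ if $\mathcal G$ is finite and strongly connected (Baccelli et al., 1992), or vertex-transitive (Lemma B.3).

Recursion (1) is a last passage percolation model. A *site* is a pair $(x,i)$ of a node and a *layer* $i\ge1$, and each site carries an independent copy of $X$. A *step* from $x$ to $y$ is allowed if $y\in N_x\cup\{x\}$. A *$k$-path* from $o$ is a sequence $(x_1,1),\dots,(x_k,k)$ that starts at $x_1=o$ and takes allowed steps. Its weight is the sum over its sites. Let $L_k(y)$ be the largest weight of a $k$-path from $o$ to $y$, and let $L_k=\max_yL_k(y)$. Reading time backward in (1) shows that $t_o(k)$ has the law of $L_k$.

Suppose that $\mathcal G$ is vertex-transitive with in-degree $d$. Put $\Delta=d+1$ and $Z_K(s)=\sum_y\mathbb E[e^{sL_K(y)}]$. Two classical bounds are

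$$\frac{\mathbb E[L_k]}{k}\;\le\;\theta\;\le\;\bar\theta_k\triangleq\min_{1\le K\le k}\ \inf_{s>0}\frac{\log(\Delta Z_K(s))}{sK}. \tag{2}$$

Both depend only on the *$k$-ball*, the rooted subgraph induced by the nodes within $k$ steps of $o$. The case $K=1$ is the branching bound for synchronized systems (Baccelli et al., 1992). Bounds in terms of the degree and results for particular graphs appear in Rajsbaum and Sidi (1994) and Lipman and Stout (2010). Neglia et al. (2019) propose approximate formulas, and Fazel et al. (2026) analyze ring all-reduce through an exclusion process.

The two sides of (2) are known to approach each other in two opposite situations. For branching random walks, distinct paths never meet again and the first-moment bound is exact (Biggins, 1976). On lattices, paths have few possible endpoints, and concentration gives rates of convergence (Kesten, 1993; Alexander, 1997) and the sharpness of block bounds like $\bar\theta_k$ (Comets and Vargas, 2006). If $B(k)$ counts the possible endpoints, the lattice argument uses $Z_k(s)\le B(k)\mathbb E[e^{sL_k}]$ to obtain

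$$\bar\theta_k-\frac{\mathbb E[L_k]}k\le C\sqrt{\frac{\log(\Delta B(k))}{k}}. \tag{3}$$

The right side does not tend to zero when balls grow exponentially. Polymers on general graphs have been studied by Cosco et al. (2021), but we know of no earlier bound, even a qualitative one, that is uniform over graphs in which paths both spread exponentially and meet again.

The analogous question for the percolation threshold is Schramm's locality conjecture, proved by Easo and Hutchcroft (2023). It concerns a different quantity, and we do not use it.

## 3 ANALYSIS

Our result needs three hypotheses.

- **A1** $\mathcal G$ is vertex-transitive, with in-degree $d\ge1$.
- **A2** Every nonnegative function $f(x,y)$ invariant under automorphisms satisfies $\sum_yf(o,y)=\sum_xf(x,o)$.
- **A3** There is $a\ge0$ such that $\mathbb P(X>x+y+a)\le\mathbb P(X>x)\,\mathbb P(X>y)$ for all $x,y\ge0$.

A2 is the mass transport principle (Benjamini et al., 1999). For finite graphs it follows from A1 by double counting, and it holds for all Cayley graphs. It implies that out-degrees also equal $d$.

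A3 says that the remaining time of a running computation is stochastically at most $a$ plus the time of a fresh one. Every bounded law satisfies it, and so does every empirical distribution taken from a trace. Other examples are shifted exponentials, laws with increasing hazard rate, and finite mixtures of exponentials.

Write $\rho(k)=k^{-1/8}(\log 2k)^{1/4}$.

**Proposition 3.1.** *Under A1–A3 there is a constant $C$, depending only on $d$ and the law of $X$, such that for every worker $j$ and every $k\ge1$,*

$$\frac{\mathbb E[t_j(k)]}{k}\;\le\;\theta(\mathcal G)\;\le\;\bar\theta_k\;\le\;\frac{\mathbb E[t_j(k)]}{k}+C\rho(k). \tag{4}$$

The proof is in Appendix C. The constant does not depend on the number of workers, the diameter, the growth of balls, or the spectral gap.

**Corollary 3.2.** *Under A1–A3, with constants $C,c>0$ depending only on $d$ and the law of $X$:*

1. *two graphs with isomorphic $k$-balls satisfy $|\theta(\mathcal G)-\theta(\mathcal G')|\le C\rho(k)$;*
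2. *$\displaystyle\theta(\mathcal G)=\inf_{K\ge1,\,s>0}\frac{\log(\Delta Z_K(s))}{sK}$;*
3. *a single run satisfies $|t_j(k)/k-\theta|\le C\rho(k)$ with probability at least $1-2e^{-ck^{3/4}}$.*

The difficulty is that a long path can give up weight for a while to bring exponentially many workers within reach. It can then choose the one about to suffer an exceptional run of delays. If this trade paid only over very long times, no short run would reveal it. A similar effect makes local search fail in the continuous random energy model (Addario-Berry and Maillard, 2020).

To exclude it, fix a horizon $n$ and take $v$ slightly above $\max_{k\le n}\mathbb E[L_k]/k$. The *excess* of a path is its weight minus $v$ per site. The proof has three parts.

**Rising paths.** Paths that end at their running maximum of excess have few endpoints, even when balls grow exponentially. Each long branch of such a path is a rare event, and many disjoint branches cannot occur close together.

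**The price of excess.** Cutting a path when it first crosses a level now costs only a small union bound. The probability of gaining excess $x$ within the horizon is at most about $e^{-sx}$, and *short* paths already achieve the rate $s$.

**Many starting points.** Repeating these short paths from $N$ different nodes works almost as well as making $N$ independent attempts, wherever the nodes lie. This is where A2 enters. So $N$ endpoints can be converted into an excess of about $(\log N)/s$. Comparing with the previous bound controls the expected number of endpoints at every weight, and hence $Z_K$.

## 4 EXAMPLES

Neglia et al. (2020) use ring lattices and random regular graphs. Proposition 3.1 covers the former. The latter are not transitive, but standard arguments compare them with the infinite $d$-regular tree $T_d$.

**Proposition 4.1.** *Assume A3 and let $d\ge3$.*

1. *Every finite connected undirected $d$-regular graph has $\theta(\mathcal G)\le\theta(T_d)$.*
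2. *For a uniformly random $d$-regular graph on $M$ nodes, $\theta(\mathcal G_M)\to\theta(T_d)$ in probability.*
3. *If $X$ is exponential with mean one, then $\theta(T_d)\ge1+\log(d-1)+\log\log(d-1)$. Ring lattices of degree $d$, directed or not, have $\theta\le\log d+2\log6$.*

Keeping the best spectral gap among 200 random graphs, as Neglia et al. do, therefore has no effect on throughput in the limit. Part 3 shows that the degree alone does not determine $\theta$.

In a general graph one might expect at least the slowest worker to reveal the long-run pace. The trade described in Section 3 prevents this.

**Proposition 4.2.** *There are a law of $X$ on $\{0,1\}$ and finite strongly connected graphs $\mathcal G_R$ of uniformly bounded degree such that, for all large $R$,*

$$\theta(\mathcal G_R)\ge0.52,\qquad\max_j\frac{\mathbb E[t_j(k)]}k\le\frac12+\sqrt{\frac{\log(k+1)}k}\quad\text{for all }k\le R.$$

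Some tail assumption is needed as well. In a graph with $M$ nodes and diameter $D$, a path can visit the slowest worker of every $D$-th layer, so $\theta\ge\mathbb E[\max_{j\le M}X_j]/D$. For Pareto times of index $\alpha>1$, this diverges along growing tori of any fixed dimension above $\alpha$, although their $k$-balls eventually coincide.

## 5 CONCLUSIONS

For symmetric topologies and light-tailed computation times, the local explanation of straggler mitigation is correct. Among such topologies with a given large ball, one can choose the size and the distant wiring to favor consensus at almost no cost in throughput.

We do not claim that the exponent $1/8$ is optimal. For polynomial growth, (3) gives $1/2$ up to a logarithm, and we do not know whether this holds under A1–A3 alone. Our constants are not tuned for numerical use, and we have not treated communication delays.

## A Notation

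Constants denoted by $C$ depend only on $d$ and the law of $X$, and may change from line to line. We set $L_k(y)=-\infty$ if no $k$-path from $o$ ends at $y$. The number of possible endpoints satisfies $B(1)=1$ and $B(k)\le B(k+1)\le\Delta B(k)$.

Paths may start in any layer. Since staying at a node is an allowed step, a path ending at $(y,k)$ can be followed by one starting at $(y,k+1)$. Paths are *disjoint* if they share no site. Appendices B and C assume A1–A3.

## B Probability reminders

The arguments in this appendix are standard. The first is a martingale concentration bound in the spirit of Kesten (1993).

**Lemma B.1.** *There are $\lambda_0,C_0>0$, depending only on the law of $X$, such that $\mathbb E[e^{\lambda(L_k-\mathbb EL_k)}]\le e^{C_0\lambda^2k}$ for $|\lambda|\le\lambda_0$.*

*Proof.* By A3 there is $b>0$ with $\mathbb P(X>x+b)\le\frac12\mathbb P(X>x)$ for all $x\ge0$. In particular, $X$ has an exponential moment.

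Fix the weights outside one layer. Then $L_k$ has the form $Y=\max_z(c_z+X_z)$, over finitely many sites of that layer. Let

$$\varphi(y)=-\log\mathbb P(Y\le y)=\sum_z-\log\big(1-\mathbb P(X>y-c_z)\big).$$

We have $\varphi(y+b)\le\varphi(y)/2$. This is trivial if $\varphi(y)=\infty$, and otherwise follows from the convexity of $p\mapsto-\log(1-p)$. With $y^*=\min\{y:\varphi(y)\le1\}$, we get, for integers $i\ge0$,

$$\mathbb P(Y>y^*+ib)\le2^{-i},\qquad\mathbb P(Y<y^*-ib)\le e^{-2^i}.$$

Hence $\mathbb E[e^{\lambda(Y-\mathbb EY)}]\le e^{C_0\lambda^2}$ for $|\lambda|\le\lambda_0$, with constants depending only on $b$.

Now reveal the layers in order. Each increment of the Doob martingale of $L_k$ is an average, over the later layers, of variables of the form $Y-\mathbb EY$. By Jensen's inequality it obeys the same bound conditionally on the past. Multiplying the $k$ bounds proves the lemma. ∎

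The second is a case of the inequality of van den Berg and Kesten (1985).

**Lemma B.2.** *Let $S$ be a finite set of sites in one layer. The probability that $m$ disjoint $k$-paths of weight at least $\ell$ start in $S$ is at most $(|S|\,\mathbb P(L_k\ge\ell))^m$.*

*Proof.* Fix the $m$ starting sites, and let path $i$ read its own copy $X^{(i)}_z$ of each weight. Initially all copies at a site are equal. Make them independent one site at a time.

At most one path uses a site $z$. So, given all other weights, the event has the form $\bigcup_i\{X_z^{(i)}\ge c_i\}$ with $c_i\in[-\infty,\infty]$. Its probability is $\max_i\mathbb P(X\ge c_i)$ with equal copies, and at least that with independent ones.

Once all copies are independent, dropping disjointness gives the bound $\mathbb P(L_k\ge\ell)^m$. Sum over the starting sites. ∎

**Lemma B.3.** *The sequence $\mathbb E[L_k]$ is superadditive, (2) holds, and $\bar\theta_1\le C$.*

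*Proof.* Follow a best $k$-path by a best $k'$-path from its endpoint. This proves superadditivity, so $\theta=\sup_k\mathbb E[L_k]/k$.

Splitting paths after $K$ sites gives $Z_{K+K'}(s)\le\Delta Z_K(s)Z_{K'}(s)$. Therefore $e^{s\mathbb E[L_{mK}]}\le Z_{mK}(s)\le(\Delta Z_K(s))^m$, and letting $m\to\infty$ proves (2). Finally, $Z_1(s)=\mathbb E[e^{sX}]$ is finite for small $s$. ∎

## C Locality results

Fix $n\ge2$ and $0<\epsilon\le\min\{\lambda_0,1/2\}$. Put

$$u=\max_{1\le k\le n}\frac{\mathbb E[L_k]}k,\qquad v=u+(C_0+1)\epsilon.$$

Then $0<v\le C$. The excess of a site $z$ is $\xi_z=X_z-v$. Write $\hat L_k(y)=L_k(y)-vk$ and $\hat L_k=L_k-vk$. Lemma B.1 with $\lambda=\epsilon$ gives

$$\mathbb P(\hat L_k\ge x)\le e^{-\epsilon x-\epsilon^2k}\qquad(k\le n,\ x\in\mathbb R). \tag{5}$$

Call a path *rising* if each of its final segments has nonnegative excess. Let $Y_k$ be the number of endpoints of rising $k$-paths from $o$.

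**Lemma C.1.** *There is $C_1\ge1$, depending only on $d$, such that for each $k\le n$, with probability at least $1-\Delta^{-4n}$,*

$$2nY_k\le\exp(C_1\epsilon^{-2}\log^2n).$$

*Proof.* We first arrange the rising paths in a tree. The *drawdown* of a path is the largest value of minus the excess of a final segment, the empty segment included. A path is rising exactly when its drawdown is zero. Appending a site $z$ changes the drawdown from $D$ to $\max\{D-\xi_z,0\}$, which is nondecreasing in $D$.

Give each reachable site other than $(o,1)$ a parent, namely a predecessor that can be reached with the least drawdown. By induction on the layer, the resulting tree path to any site has the least possible drawdown. Let $\mathcal T$ be the union of the tree paths to the $Y_k$ endpoints. All these paths are rising.

Say that layer $k-j+1$ has *height* $j$, and let $w_j$ count the sites of $\mathcal T$ at that height. Thus $w_1=Y_k$ and $w_k\le1$. Set

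$$j_0=\Big\lceil\frac{2\log\Delta}{\epsilon^2}\Big\rceil,\qquad g(j)=\Big\lfloor\frac{\epsilon^2j}{2\log\Delta}\Big\rfloor,\qquad j^+=\min\{k,\,j+g(j)\}.$$

If $k\le j_0$, the bound $Y_k\le\Delta^{j_0}$ suffices.

Otherwise, fix $j_0\le j<k$ and a reachable site $z$ at height $j^+$. The set $S$ of sites at height $j$ reachable from $z$ is deterministic, and $|S|\le\Delta^{g(j)}\le e^{\epsilon^2j/2}$. Suppose that $z$ has at least $7n$ descendants in $\mathcal T$ at height $j$. Following each to a leaf gives $7n$ disjoint $j$-paths from $S$, all with nonnegative excess. By Lemma B.2 and (5), this has probability at most

$$\big(e^{\epsilon^2j/2}e^{-\epsilon^2j}\big)^{7n}\le\Delta^{-7n}.$$

There are at most $n^2\Delta^n\le\Delta^{3n}$ pairs $(z,j)$. So, except with probability $\Delta^{-4n}$, we have $w_j\le7n\,w_{j^+}$ for all $j_0\le j<k$.

For $j\ge j_0$ we have $g(j)\ge\epsilon^2j/(4\log\Delta)$. The map $j\mapsto j^+$ therefore leads from $j_0$ to $k$ in $O(\epsilon^{-2}\log n)$ steps. Since $w_1\le\Delta^{j_0}w_{j_0}$, we obtain $Y_k\le\Delta^{j_0}(7n)^{O(\epsilon^{-2}\log n)}$, with constants depending only on $d$. ∎

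We now choose the parameters:

$$\epsilon=\Big(\frac{4C_1\log^2n}{n}\Big)^{1/8},\qquad h=C_1\epsilon^{-3}\log^2n,\qquad J=\lceil\epsilon^{-3}\rceil.$$

Take $n$ larger than a constant, so that $\epsilon$ is as small as needed. These choices give

$$Jh\,\epsilon^{-2}\le n/2. \tag{6}$$

Let $r\ge0$ be the least number such that $\mathbb P(\hat L_k>r)\le e^{-h}$ for all $k\le n$. By (5), $r\le h/\epsilon$. Define

$$c=a+v,\qquad s=\frac{(1-\epsilon)h}{r+c},\qquad H=\max_{1\le k\le n}\hat L_k.$$

For large $n$ we have $c\le h/\epsilon$, and so $s\ge\epsilon/4$.

The next lemma is a first-crossing argument of the kind introduced by Hammersley (1957). Lemma C.1 takes the place of a bound on the volume.

**Lemma C.2.** *For every real $x$, $\mathbb P(H\ge x)\le e^{h-sx}$.*

*Proof.* For a reachable site $z$ in layer $k\le n$, let $P_z$ be the largest excess of a $(k-1)$-path from $o$ that can be extended to $z$. For $k=1$ this path is empty and $P_z=0$. Call $z$ *eligible* if some path attaining $P_z$ has excess at most $r$ on all its initial segments. Both $P_z$ and eligibility are determined by the earlier layers.

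Call $z$ a *crossing* if it is eligible and $P_z+\xi_z>r$. A crossing is the end of a rising path, so layer $k$ contains at most $Y_k\mathbf 1\{\hat L_k>r\}$ crossings. Lemma C.1 and the bounds $Y_k\le\Delta^n$ and $h\le n$ give

$$\sum_z\mathbb P(z\text{ is a crossing})\le n\Big(\frac{e^{\epsilon h}}{2n}\,e^{-h}+\Delta^{-3n}\Big)\le e^{-(1-\epsilon)h}. \tag{7}$$

Let $Q_z$ be the largest excess of a continuation after $z$ with at most $n-1$ sites, possibly none. It depends only on later layers, and $\xi_z+Q_z$ has the law of $H$.

Let $x\ge0$ and suppose that $H>x+r+c$. Take a path attaining $H$. Each of its initial segments has the largest excess among paths to the same site. Hence the first site $z$ at which its excess passes $r$ is a crossing, and $P_z+\xi_z+Q_z>x+r+c$. With $x_z=r+v-P_z$, this inequality reads

$$(X_z-x_z)+Q_z>x+a+v. \tag{8}$$

Now fix $z$ and condition on the earlier layers and on $z$ being a crossing. Then $x_z\ge0$, and the only conditioning on $X_z$ is $X_z>x_z$. By A3, $X_z-x_z$ is stochastically at most $a+X'$ for a fresh copy $X'$. It is also independent of $Q_z$. The conditional probability of (8) is therefore at most

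$$\mathbb P(X'-v+Q_z>x)=\mathbb P(H>x).$$

Summing over $z$ and using (7), we get

$$\mathbb P(H>x+r+c)\le e^{-(1-\epsilon)h}\,\mathbb P(H>x).$$

Iteration gives $\mathbb P(H>x)\le e^{-(1-\epsilon)h\lfloor x/(r+c)\rfloor}\le e^{h-sx}$ for $x\ge0$. The last bound is trivial for $x<0$. It is continuous in $x$, so it also holds for $\mathbb P(H\ge x)$. ∎

The last lemma uses the two-walk second moment method familiar from oriented percolation (Cox and Durrett, 1983).

**Lemma C.3.** *Let $k\ge1$ and $0<p\le\mathbb P(\hat L_k\ge r)$. Let $S$ be a set of nodes with $|S|p^J\le1$. With probability at least*

$$\frac{|S|\,p^J}{1+J\Delta^{2k}},$$

*some $Jk$-path starting in $S$ has excess at least $Jr$.*

*Proof.* We may assume that $S$ is nonempty. Start a walker at each of its nodes and run $J$ rounds, each using $k$ fresh layers. In a round, a walker picks a best $k$-path from its position, uniformly among ties. It dies if the excess is below $r$, and otherwise moves to the endpoint. An additional coin reduces its probability of surviving the round to exactly $p$. Coins and tie-breaking are independent between walkers.

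Each walker follows a killed Markov chain whose kernel $P$ is invariant under automorphisms and has row sums $p$. By A2, its column sums are also $p$. The number $W$ of final survivors has mean $|S|p^J$.

Call two nodes *close* if $k$-paths from them can visit a common node. Each node is close to at most $\Delta^{2k}$ nodes, itself included. Two walkers that are not close use disjoint sets of weights in that round, and move independently.

Consider the walkers started at $x$ and $x'$. The probability that both survive and are never close at the start of a round is at most $p^{2J}$. For $0\le i<J$, the probability that both survive and first become close after $i$ rounds is at most

$$\sum_{y,y'\text{ close}}P^i(x,y)\,P^i(x',y')\,p^{J-i},$$

where the last factor requires only the first walker to continue. The case $x=x'$ is included at $i=0$. Using the column sums, the sum of this expression over $x'$ is at most $\Delta^{2k}p^{J+i}\le\Delta^{2k}p^J$. Therefore

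$$\mathbb E[W^2]\le(\mathbb EW)^2+J\Delta^{2k}\,\mathbb EW.$$

The claim follows from $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb E[W^2]$ and $\mathbb EW\le1$. ∎

### C.1 Proof of Proposition 3.1

Let $K$ be the largest integer at most $n/2$ with $B(K)\le e^{Jh}$. For real $\ell$, put $S_\ell=\{y:\hat L_K(y)\ge\ell\}$. We first show that

$$\mathbb P(H\ge\ell+Jr)\ \ge\ \frac{e^{-Jh}\,\mathbb E|S_\ell|}{1+J\Delta^{2h/\epsilon^2}}. \tag{9}$$

If $r=0$, this holds because $\mathbb P(S_\ell\ne\emptyset)\ge\mathbb E|S_\ell|/B(K)$.

If $r>0$, minimality of $r$ gives some $k\le n$ with $\mathbb P(\hat L_k\ge r)\ge e^{-h}$. By (5), $k\le h/\epsilon^2$, and then $K+Jk\le n$ by (6). Condition on the first $K$ layers and apply Lemma C.3 to the later ones, with $S=S_\ell$ and $p=e^{-h}$. Concatenating the two paths and taking expectations proves (9).

Next, combine (9) with Lemma C.2. The definition of $s$ gives $Jh-sJr=\epsilon Jh+Jsc$. Since $J\ge\epsilon^{-3}$, both $h$ and $\log(1+J\Delta^{2h/\epsilon^2})$ are at most $C\epsilon Jh$. Hence, for every $\ell$,

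$$\mathbb E|S_\ell|\le e^{\Lambda-s\ell},\qquad\Lambda=C_2\,\epsilon Jh+Jsc, \tag{10}$$

where $C_2$ depends only on $d$.

We claim that

$$J\le C\epsilon K\qquad\text{and}\qquad Jh\le CsK. \tag{11}$$

If $K=\lfloor n/2\rfloor$, both inequalities follow from (6), $h\ge1$, and $s\ge\epsilon/4$.

Otherwise $e^{Jh}<B(K+1)\le\Delta^K$. Thus $J\le K(\log\Delta)/h$, which proves the first inequality. Weights are nonnegative, so $|S_{-vK}|=B(K)$, and (10) gives

$$Jh-\log\Delta\le\log B(K)\le C_2\epsilon Jh+s(Jc+vK).$$

For large $n$ we have $C_2\epsilon Jh+\log\Delta\le Jh/2$. It follows that $Jh\le2s(Jc+vK)\le CsK$, proving (11).

Since $\log(\Delta/\epsilon)\le\epsilon Jh$ for large $n$, (11) implies

$$\Lambda+\log(\Delta/\epsilon)\le C\epsilon sK.$$

By (10), the expected number of nodes $y$ with $L_K(y)\ge x$ is at most $e^{\Lambda+svK-sx}$. With $s'=(1-\epsilon)s$, integration gives

$$Z_K(s')\le e^{\Lambda+svK}\Big(1+\int_0^\infty s'e^{-(s-s')x}\,dx\Big)=\frac{e^{\Lambda+svK}}\epsilon.$$

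Therefore $\bar\theta_n\le(v+C\epsilon)/(1-\epsilon)\le u+C\epsilon$. We have shown that

$$\bar\theta_n\le\max_{1\le k\le n}\frac{\mathbb E[L_k]}k+C\rho(n). \tag{12}$$

Because $\bar\theta_n\le\bar\theta_1\le C$, enlarging the constant extends (12) to all $n\ge1$. In particular, $\bar\theta_n\le\theta+C\rho(n)$.

It remains to remove the maximum. Let $\delta_k=k\theta-\mathbb E[L_k]$, with $\delta_0=0$. This sequence is nonnegative and subadditive. By (2) and (12), some $k\le n$ has $\delta_k\le Ck\rho(n)$. Write $n=qk+n'$ with $q\ge1$ and $0\le n'<k$. Then $n'<n/2$ and

$$\delta_n\le q\delta_k+\delta_{n'}\le Cn^{7/8}(\log2n)^{1/4}+\delta_{n'}.$$

Repeating this with $n'$ and summing a geometric series gives $\delta_n\le Cn\rho(n)$. Together with $\bar\theta_n\le\theta+C\rho(n)$, this proves (4). ∎

### C.2 Proof of Corollary 3.2

The two ends of (4) depend only on the $k$-ball, which proves part 1. Letting $k\to\infty$ proves part 2. For part 3, Lemma B.1 with $\lambda=\pm\lambda_0k^{-1/8}$ gives

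$$\mathbb P\big(|L_k-\mathbb EL_k|>(C_0+1)\lambda_0k^{7/8}\big)\le2e^{-\lambda_0^2k^{3/4}}.$$

Combine this with (4). ∎

## D Proofs for the examples

### D.1 Proof of Proposition 4.1

*Part 1.* This is a covering comparison, as in Benjamini and Schramm (1996). Paths from a node of $\mathcal G$ correspond bijectively to paths from one of its lifts in $T_d$. Give each site of the tree the weight of its projection, then replace these weights by independent ones, one layer at a time.

Given the other layers, the largest path weight has the form $\max_z(c_z+X_z)$. Before the replacement, only the largest $c_z$ in each fiber matters. The old maximum thus has the law of a maximum over a subset of the new independent terms. No replacement decreases the expectation.

*Part 2.* We use two standard facts about uniform $d$-regular graphs with $d\ge3$ fixed (Bollobás, 2001). The diameter $D$ is $O(\log M)$ with probability tending to one, and the expected number of cycles of each fixed length is bounded.

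Fix $k$, and call a node *good* if its $k$-ball is a tree. With probability tending to one, the fraction $\beta$ of other nodes is at most $M^{-2/3}$.

Start a walker at a uniform node. For $J$ rounds, let it follow a best $k$-path, chosen uniformly among ties, but stop it if it starts a round at a node that is not good. From a good node $x$, its transition probability to $y$ is the same function of the distance as on $T_d$. Spheres in a $d$-regular graph are no larger than in $T_d$, so the column sums of this stopped kernel are at most one. The walker is therefore stopped with probability at most $J\beta$.

After these $Jk$ layers, move the walker to a fresh uniform node in $D$ steps, and repeat. Discarded weights are nonnegative, so

$$\theta(\mathcal G_M)\ge\frac{J(1-J\beta)}{Jk+D}\,\mathbb E[L_k^{T_d}].$$

Take $J=\lceil\sqrt M\rceil$. Let $M\to\infty$ and then $k\to\infty$, and use part 1 for the upper bound.

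*Part 3.* Paths in $T_d$ that always move away from the root contain a branching random walk with $d-1$ children per node. For unit exponential weights, its maximum divided by $k$ converges almost surely to the root $\gamma>1$ of $\gamma-1-\log\gamma=\log(d-1)$ (Biggins, 1976). Fatou's lemma gives $\theta(T_d)\ge\gamma$, and $\gamma\ge\log(d-1)$ gives the stated bound.

For a ring lattice, lift paths to $\mathbb Z$ and group the integers into blocks of length $d$. A path visits one of at most $3^k$ block sequences. The largest weight $Y$ in a block of one layer satisfies

$$\mathbb E[e^{Y/2}]\le\int_0^\infty\min\{1,d/t^2\}\,dt=2\sqrt d.$$

Layers are independent, so $\mathbb E[e^{L_k/2}]\le(6\sqrt d)^k$. Jensen's inequality finishes the proof. ∎

### D.2 Proof of Proposition 4.2

Let $\mathbb P(X=1)=q=1-2^{-1/40}<e^{-4}$. The maximum of 40 independent weights is then a fair coin.

We describe $\mathcal G_R$ by its allowed steps. Take a binary tree of depth $R$ directed away from its root. From each leaf, a directed line with $R$ interior nodes leads to a private clique of 40 nodes. From each clique, one edge leads to its own leaf of a second binary tree of depth $R$, directed toward its root. Join the second root to the first.

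*Short runs.* For $k\le R$, the $k$-paths from a given node can meet at most one clique, and each meets it in one interval of layers. Outside the cliques, at most three steps are allowed from a node. So the best $m$-path from a fixed node that avoids the cliques has expected weight at most

$$\tfrac m4\log\big(3(1+qe^4)\big)\le\tfrac m4\log6\le\tfrac m2.$$

Fix the interval spent in the clique, possibly empty. Bound the weight by the sum of the best outside path before it, the clique's maximum in each layer of the interval, and the best outside path from the exit after it. This sum has mean at most $k/2$, and changing one layer changes it by at most one. By the bounded differences inequality, its centered moment generating function is at most $e^{\lambda^2k/8}$. Taking the maximum over at most $(k+1)^2$ intervals gives

$$\mathbb E[L_k]\le k/2+\sqrt{k\log(k+1)}.$$

*Long runs.* Consider $100R$ consecutive layers. In each clique, the sum of the layer maxima is $\mathrm{Bin}(100R,1/2)$. By Stirling's formula, it is at least $54R$ with probability $e^{-100RI-o(R)}$, where

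$$I=0.54\log1.08+0.46\log0.92\le0.0064.$$

There are $2^R$ independent cliques and $0.64<\log2$. So, with probability tending to one, some clique reaches $54R$. A path can travel between any two cliques in $3R+O(1)$ steps. Alternating such trips with $100R$ layers in the best clique yields

$$\theta(\mathcal G_R)\ge\frac{54}{103}-o(1),$$

which exceeds $0.52$ for large $R$. ∎
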